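# How many members and how many neighbors does an ensemble $f$-divergence estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon and Hero estimate an $f$-divergence on a $d$-dimensional cube with mean squared error (MSE) $O(1/T)$ by weighting at least $d$ nearest neighbor plug-in estimators with $k$ of order $\sqrt T$. We determine how far these two numbers can be lowered. We treat $d\ge3$, smooth positive densities, reference samples of equal size, and smooth nondegenerate generators, including the Rényi generators. The ensemble has fixed size, and each member uses the same $k=o(T)$ in both samples. The values of $k$ and the weights, which sum to one, may vary with $T$. With $L$ members, $2\le L\le d$, the best uniform MSE is $T^{-2L/(L+d)+o(1)}$, so $d$ members are necessary. The parametric rate is attainable with all $k\le T^\beta$ if $\beta>(d-2)/(d^2+2d-2)$, and unattainable if $\beta$ is smaller than this value. Both limits can be beaten for the generator $-\ln x$, or if the members may subsample.

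## I. Introduction

An $f$-divergence can be estimated by inserting $k$-nearest neighbor ($k$-nn) density estimates into its definition. In high dimension the resulting bias decays very slowly. Moon and Hero [1] cancel it by taking a weighted sum of plug-in estimators with different values of $k$, which we call *ranks*. Their weights are computed offline and do not use the location of the support boundary.

Their MSE rate $1/T$ is optimal, but its cost might not be. They use at least $d$ members, and about $\sqrt T$ neighbors of every evaluation point. One could hope to need fewer members by placing the ranks at different scales and allowing large weights. One could also hope to use much smaller ranks by cancelling more terms. We find the exact limit of each improvement, up to factors $T^{o(1)}$.

### A. Related Work

The weighting method comes from Sricharan, Wei and Hero [2]. Later ensembles address boundaries, weaker smoothness and other base estimators [3], [4], [5]. Berrett, Samworth and Yuan [6] and Berrett and Samworth [7] prove that weighted $k$-nn estimators are efficient under conditions that control the derivatives of a density relative to its value. We know of no earlier lower bound covering all choices of ranks and weights in the estimator of [1].

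Minimax theory cannot provide such a bound, since other estimators attain $1/T$ for smooth densities [8], [9]. The closest work in spirit is that of Jiao and Han [10], who relate the limits of jackknife bias correction to the smoothness of the function being estimated. In our setting the generator and the densities are infinitely differentiable, and the estimator itself creates a singularity. A ball that crosses a face of the cube by $\delta$ loses volume of order $\delta^{(d+1)/2}$. Where $f_1=f_2$ on the boundary, the two $k$-nn balls reach the face together. The boundary bias then has a singularity of order $d+2$ as a function of the log likelihood ratio.

We prove three main results under the assumptions of Section III. The first is a bias expansion that accounts for the faces, edges and corners of the cube. We need it because, as noted in [3], the earlier analysis requires boundary correction or the absence of a boundary. The second gives the optimal rate for each ensemble size $2\le L\le d$. The third gives the optimal rate for each polynomial bound on the ranks.

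### B. Organization and Notation

Section II defines the ensembles. Section III states the theorems and derives the upper bounds. Section IV gives examples, including estimators that beat the limits, and Section V concludes. The appendices contain the remaining proofs.

Random variables are in bold face. Bias and variance are $\mathbb B$ and $\mathbb V$. "Smooth" means $C^\infty$. A *symbol of order $m$* is a smooth function whose $n$th derivative is $O(|\xi|^{m-n})$ at infinity for every $n$.

## II. Weighted ensemble estimation

Let $d\ge3$, $\mathcal S=[0,1]^d$ and $G=\int_{\mathcal S} g(f_1/f_2)f_2$. We observe evaluation points $\mathbf X_1,\dots,\mathbf X_N$ from $f_2$ and a reference sample of size $M$ from each of $f_1,f_2$. All observations are independent, $T=N+M$, and $N\asymp M$. Let $\boldsymbol\rho_{i,k}(x)$ be the distance from $x$ to its $k$th nearest neighbor in reference sample $i$. The estimators of [1] are
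$$
\hat{\mathbf G}_k=\frac1N\sum_{n=1}^N g\!\left(\frac{\boldsymbol\rho_{2,k}(\mathbf X_n)^d}{\boldsymbol\rho_{1,k}(\mathbf X_n)^d}\right),\qquad
\hat{\mathbf G}_w=\sum_{l=1}^L w_l\hat{\mathbf G}_{k_l},\qquad \sum_l w_l=1 .
$$
An *ensemble of size $L$* is a sequence of such estimators $\hat{\mathbf G}_w$, indexed by $T$. The ranks and the real weights are nonrandom and may depend on $T$, $d$ and $g$. The weights need not be bounded.

## III. Limits for divergence estimation

Write $\phi(y)=g(e^y)$. We use the following assumptions.

- $(\mathcal A.0)$: $L$ is fixed, and the ranks are distinct integers with $a<k_l=o(T)$, where $a$ is as in $(\mathcal A.2)$.
- $(\mathcal A.1)$: $(f_1,f_2)$ ranges over a *smooth class*. This is a set of pairs of smooth densities on $\mathcal S$ with a common positive lower bound and a common bound on the derivatives of each order.
- $(\mathcal A.2)$: $\phi$ is smooth, and for some $a>0$, $|\phi^{(n)}(y)|\le C_ne^{a|y|}$ for all $n\ge0$.
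- $(\mathcal A.3)$: $\phi''(0)\ne0$, and $\phi^{(4)}-\phi^{(3)}$ does not vanish identically on any neighborhood of $0$.

The generator $x^\alpha$, $\alpha\ne0,1$, satisfies these with $a=|\alpha|$. In that case $k>a$ just says that $\hat{\mathbf G}_k$ has a finite mean. Other examples are $x\ln x$, $(\sqrt x-1)^2$, $(x-1)^2$ and $x\ln x-(1+x)\ln\frac{1+x}2$. The generator $-\ln x$ violates $(\mathcal A.3)$.

### A. Analysis of mean squared error

**Theorem 1.** *Assume $(\mathcal A.1)$ and $(\mathcal A.2)$. Fix $n\ge1$ and $0<\eta<1$, and put $h=(k/M)^{1/d}$. There is a constant $k_*$ such that for $k_*\le k=O(\sqrt T)$, uniformly over the class, $\mathbb V[\hat{\mathbf G}_k]=O(1/T)$ and*
$$
\mathbb B[\hat{\mathbf G}_k]=\sum_{\substack{0\le j<d,\ 0\le r<n\\ (j,r)\ne(0,0)}}c_{jr}h^jk^{-r}
+O\!\left(hk^{-(d+2-\eta)/2}+k^{-n}+T^{-1/2}\right). \tag{1}
$$
*The coefficients are bounded and do not depend on $k$ or $M$.*

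### B. Optimal weighted ensembles

The lower bounds hold on one smooth class $\mathcal F_0$, constructed in Appendix B. In this class $f_2$ is uniform, and $f_1$ can be taken as close to uniform as we wish in any $C^n$ norm. The bounds therefore also hold for $d$ times differentiable densities, the setting of [1].

**Theorem 2 (number of members).** *Assume $(\mathcal A.0)$–$(\mathcal A.3)$ and $2\le L\le d$.*

*(i) Some ensemble of size $L$ has MSE $O(T^{-2L/(L+d)})$, uniformly on each smooth class.*

*(ii) Every ensemble of size $L$ satisfies $\sup_{\mathcal F_0}|\mathbb B[\hat{\mathbf G}_w]|\ge T^{-L/(L+d)-o(1)}$.*

Define
$$
\gamma(\beta)=\frac{1-\beta}d+\frac{(d+2)\beta}2,\qquad \beta^*=\frac{d-2}{d^2+2d-2},
$$
so that $\gamma(\beta^*)=1/2$.

**Theorem 3 (number of neighbors).** *Assume $(\mathcal A.0)$–$(\mathcal A.3)$.*

*(i) For $0<\beta\le1/2$, some ensemble with ranks at most $T^\beta$ has MSE $O(T^{-1}+T^{-2\gamma(\beta)+\eta})$ for every $\eta>0$, uniformly on each smooth class.*

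*(ii) For $0<\beta\le\beta^*$, every ensemble of any fixed size with ranks at most $T^\beta$ satisfies $\sup_{\mathcal F_0}|\mathbb B[\hat{\mathbf G}_w]|\ge T^{-\gamma(\beta)-o(1)}$.*

In particular, the exponent $(d+2)/2$ in the remainder of (1) cannot be increased, however smooth the densities are.

### C. Proofs of Theorems 1–3

Theorem 1 is proved in Appendix A. The upper bounds follow from it with weights that do not depend on $T$, so their variance is $O(1/T)$.

For Theorem 2(i), take $k_l=l\lfloor T^{L/(L+d)}\rfloor$ and solve $\sum_l w_ll^{j/d}=1_{\{j=0\}}$ for $0\le j<L$. The bias is $O(h^L+k^{-1}+T^{-1/2})=O(T^{-L/(L+d)})$. For $L=d$ this is the construction of [1].

For Theorem 3(i), take $n=\lceil1/(2\beta)\rceil$, $L=dn$ and $k_l=l\lfloor T^\beta/L\rfloor$. The $L$ exponents $j/d-r$, with $0\le j<d$ and $0\le r<n$, are distinct. The generalized Vandermonde matrix $(l^{j/d-r})$ is therefore invertible, and weights summing to one can cancel the whole sum in (1).

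The lower bounds do not follow from (1), because large weights amplify its remainder. Instead, Appendix B computes the derivative of the bias under perturbations at one face. A singularity in that derivative forces the weights to cancel the bias terms separately. Appendix C shows how well $L$ members can meet these constraints. Appendix D shows that weights summing to one cannot cancel the singularity itself.

## IV. Examples

The experiments in [1] use $g(x)=x^{0.8}$, mainly with $d=5$. On the cube, ensembles of sizes $2,3,4,5$ then have optimal MSE exponents $4/7,\ 3/4,\ 8/9,\ 1$, and the critical rank is $T^{1/11}$. In every dimension $\beta^*\le1/11$, with equality for $d=4,5$.

The next result shows that $(\mathcal A.3)$ cannot simply be dropped, and that both limits can be beaten by changing the design. Extrapolating nearest neighbor statistics in the sample size is an earlier idea [11], [12].

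**Proposition 4.** *Under $(\mathcal A.1)$ and $(\mathcal A.2)$, uniform MSE $O(1/T)$ is attainable in each of these cases:*

*(i) for $g=-\ln x$, with $\lceil d/2\rceil$ members of bounded rank;*

*(ii) with $\lceil(d+1)/2\rceil$ members, if they may use subsamples of the reference samples;*

*(iii) with a fixed number of such members and ranks at most $T^\beta$, for any $\beta>0$.*

*Proof.* We use $H$ and $\mathbf U_i$ from Appendix A.

(i) The integrand in (2) is now a sum of a function of $\mathbf U_1$ and a function of $\mathbf U_2$, so we may replace $\mathbf U_2$ by $\mathbf U_1$. By Lemma 5 the bias is $\sum_{0<j<L}c_j\mathbb E\mathbf U_1^{j/d}+O(M^{-L/d})$. The $j$th moment depends on $k$ only through the factor $\Gamma(k+j/d)/\Gamma(k)$. Take $k_l=l\bar k$ with $\bar k$ a large constant. After rescaling, these factors form a matrix close to a Vandermonde matrix, so fixed weights cancel the sum.

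(ii) Let $\bar k\asymp T^{1/(d+1)}$ be a multiple of $L!$. Member $l$ uses rank $\bar k/l$ and $\lfloor M/l^{d+1}\rfloor$ points of each reference sample. Up to $O(1/T)$, the $(j,r)$ term of (1) is a bounded multiple of $(l/\bar k)^{j+r}$, with a multiplier independent of $l$. The weights $(-1)^{l-1}\binom Ll$ cancel all terms with $j+r<L$. What remains is $O(T^{-1/2})$.

(iii) We may assume $\beta\le1/2$. Let $k\asymp T^\beta$. Expanding $H$ in its first argument only gives $\mathbb E\hat{\mathbf G}_k=\sum_{j<d}c_j(k)M^{-j/d}+O(T^{-1/2})$. For each $k$, combine the sample sizes $\lfloor M/l\rfloor$, $l\le d$, to cancel all terms with $j\ge1$. Then combine $n\ge1/(2\beta)$ ranks to cancel the sum in $c_0(k)=G+\sum_{0<r<n}c_{0r}k^{-r}+O(k^{-n})$. ∎

## V. Conclusion

Under $(\mathcal A.0)$–$(\mathcal A.3)$, the ensemble of Moon and Hero has the fewest members that can give uniform MSE $O(1/T)$. With more members, the rank exponent can be lowered from $1/2$ to any value above $\beta^*$, and to no value below it. At $\beta=\beta^*$ the MSE is determined only up to $T^{o(1)}$. The lower bounds do not cover ensembles of growing size, data-dependent weights, or members that use different ranks in the two samples.

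## Appendix A. Proof of Theorem 1

Let $\mu_i(x,r)$ be the $f_i$-mass of the ball with center $x$ and radius $r$, and let $R_i(x,\cdot)$ be its inverse. For $r\le\sqrt d$ we have $\mu_i\asymp r^d$.

Independently for $i=1,2$, let $\mathbf Z_i^*$ be a sum of $M+1$ independent standard exponentials, and let $\mathbf Z_i$ be the sum of the first $k$. Then $\mathbf U_i=\mathbf Z_i/\mathbf Z_i^*$ is Beta$(k,M-k+1)$ and is independent of $\mathbf Z_i^*$. Hence
$$
\mathbb E\hat{\mathbf G}_k=\mathbb E\int_{\mathcal S}\phi\!\left(d\ln\frac{R_2(x,\mathbf U_2)}{R_1(x,\mathbf U_1)}\right)f_2(x)\,dx. \tag{2}
$$
The argument of $\phi$ is $\ln(\mathbf U_2/\mathbf U_1)+O(1)$. Put $\boldsymbol\Delta_k=\ln(\mathbf Z_2/\mathbf Z_1)$. Let $H(h,y)$ be the integral in (2) with $(\mathbf U_1,\mathbf U_2)$ replaced by $(h^d,h^de^y)$.

**Lemma 5.** *For $0<\eta<1$ there is $h_0>0$ such that $H=H_0+hH_1$ on $[0,h_0]\times[-1,1]$. Here $H_0$ is smooth, $H_1\in C^{d+2-\eta}$, and $H(0,0)=G$. The bounds are uniform over the class.*

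*Proof. Step 1: reduction to rays.* Extend $f_i$ smoothly and positively to a neighborhood of $\mathcal S$. Both radii are at most $Ah$ for a constant $A$. Take a smooth $\theta$ equal to $1$ on $[0,A]$ and $0$ on $[2A,\infty)$. In each coordinate, split $1$ into $\theta(x_j/h)$, $\theta((1-x_j)/h)$ and a remainder.

On the support of the remainder, the balls miss the two faces orthogonal to that coordinate. Omit those faces from the definition of $\mu_i$, and then expand the remainder into its three summands. Substitute $x_j=ht_j$ or $1-ht_j$ wherever $\theta$ occurs. This writes $H$ as a finite sum of integrals over fixed bounded domains.

The integrals in which no face remains are smooth in $p=(h,y)$ by the implicit function theorem. They form $H_0$. Every other integral has $m\ge1$ faces, say $\{x_j=0\}$ for $j\le m$, and carries a factor $h^m$. Write $(t_1,\dots,t_m,0,\dots,0)=\sigma\omega$ with $|\omega|=1$, and freeze all integration variables except $\sigma$. It suffices to bound the $\sigma$-integral uniformly in $C^{d+2-\eta}$.

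Put $x=x^0+h\sigma\omega$, $R_i=hr_i$ and $z=\sigma/r_i$. The radii solve $r_1^dW_1=1$ and $r_2^dW_2=e^y$, where
$$
W_i(z,r,h)=\int_{|v|\le1,\ v_j\ge-z\omega_j\ (j\le m)}f_i\big(x^0+hr(z\omega+v)\big)\,dv .
$$

*Step 2: regularity in $z$.* Put $s=(d+2-\eta)/2$. We claim that $W_i$ is smooth in $(r,h)$ with values in the Sobolev space $\mathcal H^s$ of any bounded $z$-interval, uniformly in $\omega$.

By inclusion–exclusion it suffices to treat the caps $\{|v|\le1:\ v_j<-z\omega_j \text{ for } j\in E\}$. Let $q$ have coordinates $-z\omega_j$ on $E$ and zero elsewhere, and put $\delta=1-|q|^2$. The cap is empty if $\delta\le0$. Otherwise it consists of segments from $q$ in unit directions $e$ ranging over a fixed cone. On that cone $q\cdot e\ge0$, and the segments have length
$$
\ell=\frac{\delta}{\sqrt{\delta+(q\cdot e)^2}+q\cdot e}.
$$
This is smooth for $z\le1/2$. For $z\ge1/4$ it extends analytically to a complex disc of radius $c\delta$ about $z$, with modulus at most $2\ell$. Thus $|\partial_z^n\ell|\le C_n\ell\delta^{-n}$.

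The cap lies beyond the hyperplane through $q$ orthogonal to $q$, so $\int\ell^d\,de\le C\delta^{(d+1)/2}$. The $n$th $z$-derivative of the cap integral is therefore $O(\delta^{(d+1)/2-n})$, and the same holds after differentiating in $(r,h)$. The part of this function in a dyadic range of $\delta$ has $\mathcal H^s$ norm $O(\delta^{(d+2)/2-s})$. These norms are summable, which proves the claim.

*Step 3: sharing derivatives between the two balls.* Since $s>3/2$, both $\mathcal H^s$ and $\mathcal H^{s-1}$ are algebras. They are preserved by composition with $\mathcal H^s$ diffeomorphisms, whose inverses are again in $\mathcal H^s$ [13].

At $h=0$, $W_i$ does not depend on $r$. The implicit function theorem in $\mathcal H^s$ therefore gives $r_i=\varrho(z,p)$ for small $h$, with $\varrho$ smooth in $p$ as an $\mathcal H^s$-valued map. Put $S(z,p)=z\varrho(z,p)=\sigma$. At $h=0$, $S^{-d}$ is proportional to the volume of $\{|v|\le1/z,\ v_j\ge-\omega_j\ (j\le m)\}$. Differentiating this volume gives $S_z\ge c>0$, and the bound persists for small $h$.

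The part of the integral near $\sigma=0$ is smooth, and we remove it by a cutoff. The argument of $\phi$ is bounded, so Fourier inversion writes $\phi(d\ln(r_2/r_1))$ as a superposition of products $r_1^{-id\lambda}r_2^{id\lambda}$ with rapidly decreasing coefficients. The bounds below grow polynomially in $\lambda$. It thus suffices to treat $I(p)=\int F_1F_2\,d\sigma$, where $F_i$ is a smooth function of $(\sigma,r_i,p)$, compactly supported in $\sigma>0$.

For a test function $\chi$,
$$
\int F_i\chi\,d\sigma=\int\tilde F_i(z,p)\,\chi(S(z,p))\,S_z(z,p)\,dz,
$$
where $\tilde F_i$ is smooth in $p$ with values in $\mathcal H^s$. Differentiate $n$ times in $p$ and return to the variable $\sigma$. The coefficient of $\chi^{(n)}$ is $\tilde F_i(\partial_pS)^n$ composed with $S^{-1}$, which lies in $\mathcal H^s$. The coefficients of lower derivatives lie in $\mathcal H^{s-1}$. Hence $\partial_p^nF_i$ is bounded in $\mathcal H^{s-n}$ for every $n$.

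By Parseval's identity, the contribution to $I$ from frequencies of order $2^j$ has $n$th derivatives $O(2^{j(n-2s)})$. Summing over $j$ gives $I\in C^{2s}$. ∎

*Bias.* The event that the arguments of $H$ leave the rectangle of Lemma 5 contributes $O(e^{-ck})$. Replacing $\mathbf Z_i^*$ by $M$ costs $O(T^{-1/2})$, since $H$ is Lipschitz. We may therefore work with $H((\mathbf Z_1/M)^{1/d},\boldsymbol\Delta_k)$.

Expand $H_0$ at the origin to high order, and $H_1$ to order $d+1$. The expected remainder is $O(h^d+k^{-n}+hk^{-(d+2-\eta)/2})$. Each monomial has mean $h^j\,\mathbb E[(\mathbf Z_1/k)^{j/d}\boldsymbol\Delta_k^i]$. This expectation has an expansion in powers of $1/k$, because the central moments of $\mathbf Z_i/k$ are polynomials in $1/k$. Since $h^d=O(T^{-1/2})$, (1) follows.

*Variance.* The expected conditional variance given the reference samples is $O(1/N)$. To treat the conditional mean, delete one reference point, located at $z$. Let $\boldsymbol\rho'_{k-1}\le\boldsymbol\rho'_k$ be the distances from $x$ in the remaining sample. Restoring the point changes the $k$th distance only if $|x-z|<\boldsymbol\rho'_k$, and leaves it in $[\boldsymbol\rho'_{k-1},\boldsymbol\rho'_k]$.

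For $r\le1/2$ we have $r\partial_r\mu_i\ge c\mu_i$. So, outside an event of probability $e^{-cT}$, $\ln(\boldsymbol\rho_k'/\boldsymbol\rho'_{k-1})$ is at most a constant times an exponential variable with mean $1/(k-1)$. By Hölder's inequality, the change in the integrand at $x$ has $L^2$ norm at most
$$
Ck^{-1}\Pr(\boldsymbol\rho'_k>|x-z|)^{1/4}+Ce^{-cT}.
$$
This integrates over $x$ to $O(1/M)$. The Minkowski and Efron–Stein inequalities give variance $O(1/M)$. ∎

## Appendix B. Constraints on the weights

Let $Q=[0,\frac14]\times[\frac14,\frac34]^{d-1}$ and $Q'=[\frac12,\frac34]^d$. Choose smooth functions $\zeta,\psi_0,\dots,\psi_d$ on $\mathcal S$, each with integral zero, as follows.

- $\zeta=1$ on $Q$ and $\zeta=0$ on $Q'$.
- $\psi_0$ is supported in the interior of $Q\cup Q'$, and $\int_Q\psi_0=1$.
- For $j\ge1$, $\psi_j$ is supported in $Q$ away from all its faces except $\{x_1=0\}$. Its marginal $\bar\psi_j(t)=\int\psi_j(t,x')dx'$ equals $t^{j-1}$ near $t=0$.

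For a small $y_0>0$, the class $\mathcal F_0$ consists of the pairs
$$
f_2=1,\qquad f_1=1+(e^y-1)\zeta+\epsilon e^y\psi_j,\qquad |y|\le2y_0,\quad |\epsilon|\le y_0,\quad 0\le j\le d .
$$
Write $B=\sup_{\mathcal F_0}|\mathbb B[\hat{\mathbf G}_w]|$.

Consider the part of a ball of radius $r$, centered at depth $t$, that lies in $\{x_1\ge0\}$. Let $V(t,r)$ be its volume and $V_j(t,r)$ the integral of $x_1^{j-1}$ over it. Given $v_1,v_2>0$, let $r_i$ solve $V(t,r_i)=v_i$, and let $s_i$ be the radius of a full ball of volume $v_i$. Let $\mathbf e$ be one coordinate of a uniform point in the unit ball. For $j\ge1$ define
$$
\begin{aligned}
K_j(v_1,v_2)={}&\int_0^\infty\left[\phi'\Big(d\ln\frac{r_2}{r_1}\Big)\frac{d\cdot V_j(t,r_1)}{r_1\,\partial_rV(t,r_1)}-\phi'\Big(\ln\frac{v_2}{v_1}\Big)\mathbb E(t+s_1\mathbf e)^{j-1}\right]dt\\
&-\phi'\Big(\ln\frac{v_2}{v_1}\Big)\frac{\mathbb E(s_1\mathbf e)^j}{j}.
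\end{aligned}
$$
The integrand vanishes for $t\ge\max(s_1,s_2)$. The function $K_j$ is homogeneous of degree $j/d$, and $|K_j|\le C(v_1+v_2)^{j/d}e^{a|\ln(v_2/v_1)|}$. Put
$$
b_j(y)=K_j(e^{-y},1),\qquad D_j(y)=M^{-j/d}\sum_lw_l\,\mathbb E\big[\mathbf Z_2^{j/d}b_j(y+\boldsymbol\Delta_{k_l})\big],
$$
$$
D_0(y)=\sum_lw_l\,\mathbb E\phi'(y+\boldsymbol\Delta_{k_l})-\mathbb E\phi'(y+\boldsymbol\Delta_{M+1}).
$$
In the $l$th summand, $\mathbf Z_1$ and $\mathbf Z_2$ have shape $k_l$.

**Lemma 6.** *Fix $n\ge2$ and $A>0$. For $1\le j\le d$, $\chi\in C_c^\infty(-y_0,y_0)$ and $T^{-A}\le\tau\le y_0$,*
$$
\Big|\int\chi D_j\Big|\le C\big(B\|\chi\|_1/\tau+\|w\|_1\tau^{n-1}\|\chi\|_{C^n}\big). \tag{3}
$$
*The same holds for $j=0$ if $\int\chi(y)e^ydy=0$.*

*Proof.* Restrict the expectation in (2) to $\mathbf U_1,\mathbf U_2\le u_0$, for a small constant $u_0$. Since $k_l=o(T)$, this changes the bias by $O(\|w\|_1e^{-cT})$. Errors of that size are absorbed by the last term of (3). Let $u(\epsilon)$ be the integral of the restricted bias against $\chi(y)\,dy$.

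We first show that $|u^{(n)}|\le C\|w\|_1\|\chi\|_{C^n}$. Only centers $x$ near the support of $\psi_j$ matter. In $Q'$ the balls are full, so the implicit function theorem bounds all $\epsilon$-derivatives of $\ln R_1$.

In $Q$ we have $f_1=e^y(1+\epsilon\psi_j)$. For fixed $x,\mathbf U_1,\mathbf U_2$, the equation $R_1=r$ is equivalent to
$$
y=y(r,\epsilon):=\ln\frac{\mathbf U_1}{V(x_1,r)}-\ln\big(1+\epsilon\langle\psi_j\rangle_{x,r}\big),
$$
where the brackets denote the average over the cut ball. Let $\Phi(r)=\phi(d\ln(R_2/r))$ and $X(y)=\int_{-\infty}^y\chi$. Integration by parts writes $\int\chi(y)\Phi(R_1)dy$ as $\int\Phi'(r)X(y(r,\epsilon))dr$ plus a term independent of $\epsilon$. Here $\ln r$ ranges over an interval of bounded length that does not depend on $\epsilon$. The $n$th derivative is thus at most $C\|\chi\|_{C^n}e^{a|\ln(\mathbf U_2/\mathbf U_1)|}$. The exponential has bounded mean because $k_l>a$, and the bound on $u^{(n)}$ follows.

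Taylor's theorem on $[-\tau,\tau]$ gives $|u'(0)|\le C(\tau^{-1}\sup|u|+\tau^{n-1}\sup|u^{(n)}|)$. This is bounded by the right side of (3).

It remains to identify $u'(0)$. In $Q$, $\partial_\epsilon R_1$ equals $-1/\partial_rV$ times the integral of $\psi_j$ over the cut ball. Put $v_1=e^{-y}\mathbf U_1$ and $v_2=\mathbf U_2$, and integrate the derivative of the integrand in (2) over $x'$. For $j\ge1$ and $t\le\max(s_1,s_2)$, the result is the first term in the brackets defining $K_j$. For larger $t$ it is $\phi'(\ln(v_2/v_1))\,\mathbb E\bar\psi_j(t+s_1\mathbf e)$.

Extend $\bar\psi_j$ by $t^{j-1}$ to $t<0$. Since $\int_0^\infty\bar\psi_j=0$,
$$
\int_0^\infty\mathbb E\bar\psi_j(t+s_1\mathbf e)\,dt=-\mathbb E(s_1\mathbf e)^j/j .
$$
Also $\partial_\epsilon G=0$ at $\epsilon=0$. Up to the truncation error, the derivative of the bias is therefore $\sum_lw_l\mathbb EK_j(e^{-y}\mathbf U_1,\mathbf U_2)$. For $j=0$, the same calculation with full balls gives $\sum_lw_l\mathbb E\phi'(y+\ln(\mathbf U_2/\mathbf U_1))-\phi'(y)$, plus a multiple of $e^y$ coming from $Q'$.

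Finally, shift $y$ by $\ln(\mathbf Z_2^*/\mathbf Z_1^*)$, multiply by $(\mathbf Z_2^*/M)^{j/d}$ and take expectations. By homogeneity and independence, this turns the expressions above into $D_j$. The shift only translates $\chi$, and it exceeds $y_0$ in size with exponentially small probability. ∎

**Lemma 7.** *Let $j\ge1$. Near $0$, $b_j$ differs by a smooth function from a compactly supported function $\tilde b_j$. The Fourier transform of $\tilde b_j$ is a symbol of order $-(d+2)$, with modulus $\asymp|\xi|^{-(d+2)}$ for large $|\xi|$. In particular, $b_j$ is not smooth at $0$.*

*Proof.* By homogeneity take $s_2=1$ and $s_1=e^{-y/d}$. Only the first term in the brackets, for $t$ near $1$, can make a nonsmooth contribution. Put $z_i=\ln(s_i/t)$, so that $z_2-z_1=y/d$. Ball $i$ is cut exactly when $z_i>0$. The contribution is the integral, along this line and near the origin, of
$$
\Theta=e^{-jz_2}\,\phi'\big(d(z_2-z_1)+E(z_2)-E(z_1)\big)\,P(z_1).
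$$
Here $E(z_i)=d\ln(r_i/s_i)$ and $P(z_1)=d\,t^{1-j}V_j/(r_1\partial_rV)$.

A cap of relative height $\delta$ has volume $\delta^{(d+1)/2}$ and area $\delta^{(d-1)/2}$, up to smooth positive factors. Also $z=-\ln(1-\delta)-E/d$, so $\sqrt\delta$ is a smooth function of $\sqrt z$. Hence
$$
E(z)=z_+^{(d+1)/2}E_1(\sqrt{z_+}),\qquad P(z)=P_0(z)+z_+^{(d-1)/2}P_1(\sqrt{z_+}),
$$
with $E_1,P_0,P_1$ smooth and $E_1(0)>0$. Moreover $P_1(0)>0$. Indeed $V_j>0$, and the loss of area in $\partial_rV$ is the only effect of order $(d-1)/2$.

Form the mixed difference of $\Theta$ under the two replacements $E(z_2)\to0$ and $(E(z_1),P)\to(0,P_0)$. Each of the three modified functions is smooth in one variable. Its line integral is therefore smooth in $y$, as one sees by integrating in the other variable. After a cutoff, the mixed difference is
$$
(z_1)_+^{(d-1)/2}(z_2)_+^{(d+1)/2}F(\sqrt{z_1},\sqrt{z_2}),\qquad F(0,0)=P_1(0)E_1(0)\phi''(0)\ne0,
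$$
with $F$ smooth and compactly supported. Let $\tilde b_j$ be its line integral.

The Fourier transform of $\tilde b_j$ is a constant times the planar transform of this function at $(-d\xi,d\xi)$. Split $F$ into its even and odd parts in each argument, and apply the endpoint expansion of Fourier integrals [14] in each variable. A factor $z_+^\mu$ contributes $\Gamma(\mu+1)(\pm id\xi)^{-\mu-1}$. The leading term therefore has modulus $c|\xi|^{-(d+2)}$ with $c>0$. Each $\xi$-derivative inserts a factor $z_2-z_1$ and lowers the order by one. ∎

Call $\Psi$ *admissible* if it is measurable, is $O(e^{a|x|})$, and is smooth near $0$. Let $J=[0,1/(\lfloor a\rfloor+1)]$. The density of $\boldsymbol\Delta_k$, which is also defined for real $k$, is
$$
\Gamma(2k)\Gamma(k)^{-2}\,(2\cosh(x/2))^{-2k}. \tag{4}
$$
For admissible $\Psi$, the function $F_\Psi(\kappa)=\mathbb E\Psi(\boldsymbol\Delta_{1/\kappa})$ is smooth on $J$. To see this, note that the part of the integral away from $x=0$ is smooth and vanishes to infinite order at $\kappa=0$. Near $x=0$, the substitution $v^2/4=2\ln\cosh(x/2)$ gives a heat kernel average at time $\kappa$. The same applies to the normalizing integral.

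This argument also shows that $F_\Psi^{(r)}(0)$ equals $\Psi^{(2r)}(0)$ plus a combination of lower derivatives. Its bounds are uniform over uniformly admissible families.

Put $\Psi^{[j]}(x)=(1+e^{-x})^{-j/d}\Psi(x)$. Since $\mathbf Z_1+\mathbf Z_2$ is independent of $\boldsymbol\Delta_k$,
$$
\mathbb E\big[\mathbf Z_2^{j/d}\Psi(\boldsymbol\Delta_k)\big]=\frac{\Gamma(2k+j/d)}{\Gamma(2k)}\,F_{\Psi^{[j]}}(1/k). \tag{5}
$$
By Stirling's series, the Gamma ratio is $k^{j/d}$ times a smooth positive function of $1/k\in J$.

**Lemma 8.** *Consider a subsequence on which $B\le1$ and every $1/k_l$ converges. Fix $\eta>0$, and put $B_\eta=T^\eta(B+T^{-1})$ and $h_l=(k_l/M)^{1/d}$. Then $\|w\|_1\le T^{O(1)}$, and for $1\le j\le d$ and all smooth $F$ on $J$,*
$$
\Big|\sum_lw_lh_l^jF(1/k_l)\Big|\le C\|F\|_{C^L}B_\eta . \tag{6}
$$
*There is also a smooth $F_0$ with $F_0(0)=0$, $F_0'(0)=1$ and $\sum_lw_lF_0(1/k_l)=O(B_\eta)$.*

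*Proof.* Define
$$
\Lambda(F)=M^{-j/d}\sum_lw_l\frac{\Gamma(2k_l+j/d)}{\Gamma(2k_l)}F(1/k_l).
$$
By (5), $\int\chi D_j=\Lambda(F^\chi)$, where $F^\chi=F_{\Psi^{[j]}}$ and $\Psi(x)=\int\chi(y)b_j(y+x)dy$.

Write $\Lambda$ in Newton form as $\sum_lc_lF[1/k_1,\dots,1/k_l]$. The divided differences converge to a basis for the span of the following functionals: $F(1/k)$ for each bounded rank $k$, and $F^{(r)}(0)$ for $r$ less than the number of unbounded ranks. We claim that these functionals are independent on $\{F^\chi\}$.

A dependence would give, in the sense of distributions on $(-y_0,y_0)$,
$$
p(\partial_y)b_j(y)+\sum_kc'_k\,\mathbb EK_j(e^{-y}\mathbf Z_1,\mathbf Z_2)=0 .
$$
The polynomial $p$ is nonzero if any $F^{(r)}(0)$ occurs. The sum over $k$ is smooth in $y$, so $p\ne0$ would make $b_j$ smooth, contrary to Lemma 7. Hence $p=0$.

By homogeneity, $\sum_kc'_k\mathbb EK_j(\mathbf Z_1/\lambda_1,\mathbf Z_2/\lambda_2)$ then vanishes on an open set of $(\lambda_1,\lambda_2)$. This function is the Laplace transform of the tempered distribution
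$$
\sum_kc'_k\Gamma(k)^{-2}(\partial_{v_1}\partial_{v_2})^k\big[(v_1v_2)^{k-1}K_j\,1_{\{v_1,v_2>0\}}\big],
$$
which must therefore vanish.

The operator $v\,\partial_v^k\,v^{k-1}$ is a polynomial of degree $k$ in $v\partial_v$. On $K_j=v_2^{j/d}b_j(\ln(v_2/v_1))$, the operators $v_1\partial_{v_1}$ and $v_2\partial_{v_2}$ act as $-\partial_y$ and $\partial_y+j/d$. Unless all $c'_k$ vanish, $b_j$ thus solves a nontrivial differential equation with constant coefficients. This again contradicts Lemma 7, and the claim follows.

We can therefore fix $L$ test functions $\chi$ for which the limiting matrix of divided differences is invertible. For large $T$ this gives
$$
|\Lambda(F)|\le C\|F\|_{C^L}\max_\chi\Big|\int\chi D_j\Big|. \tag{7}
$$
The nodes $1/k_l$ are $T^{-2}$-separated. Applying (7) with $j=1$ to the Lagrange polynomials gives $\|w\|_1\le CT^{2L+1}\max_\chi|\int\chi D_1|$. Then (3), with $n=2$ and $\tau=T^{-2L-2}$, gives
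$$
\|w\|_1\le CT^{4L+3}+C\|w\|_1/T .
$$
So the weights are polynomially bounded. Now use (3) with $\tau=T^{-\eta}$ and $n$ large. Together with (7), it yields (6).

For the last assertion, $(\mathcal A.3)$ lets us choose $\theta\in C_c^\infty(-y_0,y_0)$ with $\int\theta(\phi^{(3)}-\phi^{(4)})=1$. Put $\chi=\theta+\theta'$, so that $\int\chi e^y=0$. Let $\Psi(x)=\int\chi(y)\phi'(y+x)dy$ and $F_0=F_\Psi-\Psi(0)$. Since $\boldsymbol\Delta_k$ is symmetric, $F_0'(0)=\Psi''(0)=1$. Finally $\int\chi D_0=\sum_lw_lF_0(1/k_l)+O(1/M)$, and (3) applies. ∎

## Appendix C. Proof of Theorem 2(ii)

Suppose that $B\le T^{-L/(L+d)-2\eta}$ along a subsequence, for some small $\eta>0$. Pass to a further subsequence to which Lemma 8 applies.

For a bounded rank $k_l$, apply (6) with $j=1$ and a bump function at $1/k_l$. This gives $|w_l|\le CM^{1/d}B_\eta$, which tends to zero because $L/(L+d)>1/d$. Such members contribute $O(B_\eta)$ to every sum in (6), and we remove them.

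There remain $L'\ge1$ nodes $h_1<\dots<h_{L'}<1$, whose weights have sum tending to one. Put $\lambda(u)=\sum_{l\le L'}w_lu(h_l)$. Since $1/k=M^{-1}h^{-d}$, (6) gives
$$
\lambda(h^j)=O(B_\eta)\quad(1\le j\le d),\qquad \lambda(h^{-j})=O(MB_\eta)\quad(1\le j\le d-1).
$$
If no member was removed, the second bound also holds for the function $MF_0(1/k)=h^{-d}(1+o(1))$. The $o(1)$ term is uniform on $[h_1,h_{L'}]$, together with its derivatives in $\ln h$. Set $d'=d$ in this case and $d'=d-1$ otherwise. In both cases $L'\le d'$ and $d'/L'\ge d/L$.

For integers $n_1<\dots<n_{L'}$,
$$
\det(h_l^{n_i})\asymp\prod_{l<m}(h_m-h_l)\prod_lh_l^{n_l-l+1}. \tag{8}
$$
Indeed, after a common power is factored out, the quotient by the Vandermonde product is a Schur polynomial. Its coefficients are nonnegative, and the displayed monomial is its largest.

Estimate (8) survives factors $1+o(1)$ of the kind just described. This follows by induction from the classical identity [15], in the variable $x=\ln h$,
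$$
\det(u_i(x_l))=\prod_lu_1(x_l)\int_{x_l<z_l<x_{l+1}}\det\big((u_{i+1}/u_1)'(z_l)\big)\,dz .
$$

For $0\le q\le L'$, interpolate the constant $1$ at the nodes using the exponents
$$
-d',\dots,-d'+q-1,\quad 1,\dots,L'-q,
$$
with $MF_0$ in place of $h^{-d}$. Apply Cramer's rule and (8). The coefficient of $h^j$, $j>0$, has order $(h_{q+1}\cdots h_{q+j})^{-1}$. The coefficient of the $i$th negative power has order $h_i\cdots h_{q-1}h_q^{d'-q+1}$. Applying $\lambda$ to the interpolation identity gives
$$
1\le CB_\eta\Big(\prod_{l>q}h_l^{-1}+Mh_q^{d'-q+1}\Big), \tag{9}
$$
where the second term is absent if $q=0$.

Put $b=2CB_\eta<1$. By the case $q=0$, there is a largest $q\ge1$ with $\prod_{l\ge q}h_l\le b$. For this $q$, the first term in (9) contributes less than $1/2$. Hence
$$
M^{-1}\le b\,h_q^{d'-q+1}\qquad\text{and}\qquad h_q^{L'-q+1}\le b .
$$
Since $(d'-q+1)/(L'-q+1)\ge d'/L'\ge d/L$, we obtain $M^{-1}\le b^{1+d/L}$. This contradicts $b=O(T^{-L/(L+d)-\eta})$. ∎

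## Appendix D. Proof of Theorem 3(ii)

It suffices to consider a subsequence as in Lemma 8. Define the signed measure
$$
\nu(\Psi)=M^{-1/d}\sum_lw_l\,\mathbb E\big[\mathbf Z_2^{1/d}\Psi(\boldsymbol\Delta_{k_l})\big].
$$
By (5) and (6),
$$
\nu(\Psi)=O(B_\eta)\quad\text{whenever }\Psi^{[1]}\text{ is admissible}. \tag{10}
$$
We construct a function on which $\nu$ is large because the weights sum to one. We then bound its $\nu$-integral in terms of the bias.

*A function that reproduces the sum of the weights.* Put $p=1/(2d)$, $q=p+1/2$ and
$$
m(z)=\int_z^1(1-u)^{p-1}(1-z/u)^{q-1}\frac{du}u .
$$
Multiplying two Beta integrals gives
$$
\int_0^1z^{k-1}m(z)\,dz=\frac{\Gamma(p)\Gamma(q)\Gamma(k)^2}{\Gamma(k+p)\Gamma(k+q)} .
$$
Near $z=1$, $m$ is $(1-z)^{p+q-1}$ times a smooth function. Near $z=0$ it is $O(\ln(1/z))$. Define $\Pi$ by
$$
\Pi^{[1]}(x)=c\,m\big(\operatorname{sech}^2(x/2)\big)\,|\tanh(x/2)| .
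$$
By (4), (5) and the duplication formula for $\Gamma(2k+1/d)$, a single constant $c$ gives $\mathbb E[\mathbf Z_2^{1/d}\Pi(\boldsymbol\Delta_k)]=1$ for every $k$. Thus $\nu(\Pi)=M^{-1/d}$.

Near zero, $\Pi$ is $|x|^{2/d}$ times a smooth function, and $\Pi^{[1]}$ grows at most linearly. Let $\Pi_0$ be $\Pi$ times a smooth cutoff equal to one near zero. Its Fourier transform is a symbol of order $-1-2/d$, and (10) gives
$$
\nu(\Pi_0)=M^{-1/d}+O(B_\eta). \tag{11}
$$
Split $\Pi_0$ into a fixed low frequency part and smooth dyadic frequency pieces $\Pi_\lambda$, $\lambda\ge\lambda_0$, where $\lambda_0$ is a large constant. The low frequency part contributes $O(B_\eta)$ by (10).

*High frequencies.* Put $\bar k=\lceil T^\beta\rceil$ and $\Xi=\bar k^{1/2}T^\eta$. For $k\le\bar k$,
$$
|\mathbb E\mathbf Z_1^{i\xi}|^2=\prod_{n\ge k}(1+\xi^2/n^2)^{-1}\le\big(1+\xi^2/(4\bar k^2)\big)^{-\bar k}.
$$
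The weights are polynomially bounded. The pieces with $\lambda>\Xi$ therefore contribute, in total, less than any negative power of $T$.

*Intermediate frequencies.* Take $y_0$ so small that $b_1-\tilde b_1$ is smooth on $[-2y_0,2y_0]$, and put $\tilde D(y)=\nu(\tilde b_1(y+\cdot))$. Since the Fourier transform of $\tilde b_1$ is a symbol, $\tilde b_1$ is smooth away from zero. By (10), uniformly in $y$,
$$
\tilde D(y)=D_1(y)+O(B_\eta)\quad(|y|\le y_0),\qquad \tilde D(y)=O(B_\eta)\quad(|y|\ge y_0/2).
$$
By Lemma 7 we may divide Fourier transforms to write $\Pi_\lambda(x)=\int\chi_\lambda(y)\tilde b_1(y+x)\,dy$. The quotient is a dyadic piece of a symbol of order $d+1-2/d$, so
$$
\|\chi_\lambda\|_1\le C\lambda^{d+1-2/d},\qquad\|\chi_\lambda\|_{C^n}\le C_n\lambda^{d+2+n}.
$$
Split $\chi_\lambda$ smoothly between the two ranges of $y$ above. On the first range, use (3) with $\tau=T^{-\eta}/\Xi$ and $n$ large. For $\lambda\le\Xi$ this gives
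$$
|\nu(\Pi_\lambda)|=\Big|\int\chi_\lambda\tilde D\Big|\le CB_\eta\,\Xi\,\lambda^{d+1-2/d}.
$$

Summing over $\lambda$ in (11) yields $M^{-1/d}\le CB_\eta\,\Xi^{d+2-2/d}$, and hence
$$
B+T^{-1}\ge c\,T^{-\gamma(\beta)-(d+3)\eta}.
$$
Since $\gamma(\beta)\le1/2$ and $\eta>0$ is arbitrary, the theorem follows. ∎
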